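# Local optimality implies global optimality for the moderately clipped LASSO in high-dimensional generalized linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

The moderately clipped LASSO (MCL) interpolates between the LASSO and the minimax concave penalty. For generalized linear models, Lee, Ku and Kwon (2020) showed that the oracle LASSO is a local maximizer of the MCL objective and, under a sparse Riesz condition, the best sparse vector. We remove both the sparsity restriction and the sparse Riesz condition for a class of models that contains linear, logistic and Poisson regression. Under conditions that leave the dependence among the irrelevant predictors arbitrary, local optimality with high probability at penalty level $\lambda$ implies unique global optimality over the whole parameter space at level $(1+\eta)\lambda$, for any fixed small $\eta>0$. We identify the common threshold. For predictors and scores with $2k$ moments, we show that the dimension may grow as $p=o(n^{2k-1}\lambda^{2k})$ and that this rate is sharp. The main tool is a version of the McMullen–Vitale inequality for exponential families.

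**Keywords:** generalized linear model, global optimality, moderately clipped LASSO, oracle property

## 1. Introduction

Nonconvex penalties such as the smoothly clipped absolute deviation (Fan and Li, 2001) and the minimax concave penalty (MCP) (Zhang, 2010) can select variables consistently where the LASSO cannot. The moderately clipped LASSO (MCL) (Kwon *et al.*, 2015) keeps this property while shrinking the selected coefficients. The theory of these methods usually has two steps. One first shows that an oracle estimator is a local maximizer of the penalized likelihood. One then adds curvature assumptions to exclude better maximizers.

Lee *et al.* (2020) carried out both steps for the MCL in the generalized linear model (GLM). Their global result compares the oracle only with vectors having fewer than $n/2$ nonzero entries. It also requires uniform strong concavity of the log-likelihood on all sparse coordinate subspaces. This fails when two irrelevant predictors are nearly collinear, and it fails for every logistic regression.

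Stronger results are known for related estimators. For least squares, Kim and Kwon (2012) and Zhang and Zhang (2012) studied global solutions under sparse eigenvalue conditions, the latter on the whole space. For the GLM, Fan and Lv (2011) obtained optimality over unions of coordinate subspaces, and Fan *et al.* (2014) showed that an algorithm reaches the oracle from a good initial value. Loh and Wainwright (2017) proved that the oracle is the only stationary point in an $\ell_1$-ball. With $q$ relevant predictors, their GLM result needs $n\gtrsim q^3\log p$, and the concavity of the penalty must be small relative to the least eigenvalue of the full covariance matrix. Identifiability conditions can replace eigenvalue conditions for best subset selection and its truncated $\ell_1$ approximation (Shen *et al.*, 2012; Guo *et al.*, 2021), and we borrow that point of view.

In this paper, we show that the second step needs no curvature in the irrelevant directions. The penalty levels for local optimality and for global optimality on $\mathbb R^p$ agree up to a factor $1+\eta$, design by design. The result includes the MCP. It allows signals of the optimal order $\sqrt{\log p/n}$ for $p\ge n$, with $n\gg q^2\log^2n+q\log p$ in logistic and Poisson regression. We also determine the largest possible dimension under a finite moment condition.

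Section 2 defines the estimators, Section 3 states the results, and Section 4 gives two examples concerning the tuning conditions. Section 5 concludes. The conditions and proofs are in the Appendices.

## 2. Moderately clipped LASSO for the GLM

### 2.1. Definition

Let $X$ be an $n\times p$ matrix, $n\ge3$, with rows $x_i^T$ and columns $X_j$. It is non-random unless stated otherwise. The responses $y_i$ are independent, with densities $\exp\{y\,x_i^T\beta^*-b(x_i^T\beta^*)\}$ with respect to a fixed measure, where $b$ is finite on $\mathbb R$. Linear, logistic and Poisson regression correspond to $b(t)=t^2/2$, $\log(1+e^t)$ and $e^t$. The MCL maximizes

$$
Q_{\lambda,\gamma}(\beta)=L(\beta)-\sum_{j=1}^pJ_{\lambda,\gamma}(|\beta_j|),\qquad L(\beta)=\frac1n\sum_{i=1}^n\{y_ix_i^T\beta-b(x_i^T\beta)\},
$$

where

$$
J_{\lambda,\gamma}(t)=\int_0^t\max(\lambda-s/a,\gamma)\,ds,\qquad \lambda\ge\gamma\ge0,\quad a\ge1 .
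$$

The choice $\gamma=0$ gives the MCP.

### 2.2. Oracle LASSO and efficient scores

Let $\mathcal A=\{j:\beta_j^*\ne0\}$ have size $q$, where $1\le q<p$, and let $m^*=\min_{j\in\mathcal A}|\beta_j^*|$. The oracle LASSO is

$$
\hat\beta^{o}=\operatorname*{argmax}_{\beta:\ \beta_{\mathcal A^c}=0}\{L(\beta)-\gamma\|\beta\|_1\}.
$$

Put $\epsilon_i=y_i-b'(x_i^T\beta^*)$, $w_i=b''(x_i^T\beta^*)$, $W=\operatorname{diag}(w_i)$, and

$$
\Pi=X_{\mathcal A}(X_{\mathcal A}^TWX_{\mathcal A})^{-1}X_{\mathcal A}^TW,\qquad \tilde X=(I-\Pi)X,\qquad Z=\max_{j\in\mathcal A^c}|\tilde X_j^T\epsilon|/n .
$$

Thus $Z$ is the largest efficient score of an irrelevant predictor. It does not depend on the tuning parameters.

## 3. Asymptotic properties

Let $\mathcal L_\lambda$ be the event that $\hat\beta^o$ exists and is a local maximizer of $Q_{\lambda,\gamma}$. Let $\mathcal G_\lambda\subset\mathcal L_\lambda$ be the event that $\hat\beta^o$ exists, has the signs of $\beta^*$, and is the unique maximizer of $Q_{\lambda,\gamma}$ over $\mathbb R^p$.

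Conditions (D1)–(D5) in Appendix A involve two numbers $M\ge2$ and $K$. In Theorems 1–3, $0<\eta\le1/2$ and $K\ge(M/\eta)^{c_*}$, where $c_*$ is a sufficiently large absolute constant. The bounds hold for finite samples, so $M$, $K$ and $\eta$ may vary with $n$.

**Theorem 1.** *(Local optimality) Under (D1)–(D5),*

$$
\mathbf P\{Z\le(1-\eta)\lambda\}-\frac4n\ \le\ \mathbf P(\mathcal L_\lambda)\ \le\ \mathbf P\{Z\le(1+\eta)\lambda\}+\frac4n .
$$

The same statistic governs optimality on the whole space.

**Theorem 2.** *(Global optimality) Under (D1)–(D5), if $EZ\le(1-\eta)\lambda$, then*

$$
\mathbf P(\mathcal G_\lambda)\ge\mathbf P\{Z\le(1-\eta)\lambda\}-\frac7n .
$$

Our main result follows from these two.

**Theorem 3.** *(Local optimality implies global optimality) Under (D1)–(D5), if $\mathbf P(\mathcal L_\lambda)\ge1-1/K$, then*

$$
\mathbf P(\mathcal G_{(1+\eta)\lambda})\ge\mathbf P(\mathcal L_\lambda)-\frac{11}n .
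$$

In particular, for fixed $M$ and $\eta$, $\mathbf P(\mathcal L_\lambda)\to1$ implies $\mathbf P(\mathcal G_{(1+\eta)\lambda})\to1$. Since $\mathcal G_\lambda\subset\mathcal L_\lambda$, the two properties have the same threshold to first order. The irrelevant columns may be arbitrarily collinear, and $1/a$ may exceed the curvature of the likelihood.

The next statement gives explicit rates.

**Corollary 1.** *(Bounded predictors) Fix $M$ and $a$. Assume (D1), (D2), $|x_{ij}|\le M$ and $\|\beta^*\|_\infty\le M$. Except in the linear model, assume also $q\log n=o(\sqrt n)$. There is a constant $C_0=C_0(M,a)$ such that $\mathbf P(\mathcal G_\lambda)\to1$, provided that*

$$
C_0\sqrt{\log(np)/n}\le\lambda\le m^*/C_0,\qquad q\lambda^2\to0,\qquad \gamma=o(\lambda/\sqrt q).
$$

The order $\sqrt{\log p/n}$ for $m^*$ cannot be improved in general (Zhang, 2010). The range of $\gamma$ exceeds the range $\gamma=o((nq)^{-1/2})$ of Lee *et al.* (2020) by the diverging factor $\sqrt n\lambda$.

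We next consider random predictors with finitely many moments. Conditions (R1) and (R2) in Appendix A involve a moment order $2k$ with $k>1$.

**Theorem 4.** *(Sharp dimension) Consider linear, logistic or Poisson regression with i.i.d. observations and fixed $a$. Let $q=O(n^{c_1})$ with $2c_1<1-1/k$, and suppose that, for some $\delta>0$,*

$$
n^{\delta-1/2}\le\lambda\le n^{-\delta}\min(m^*,q^{-1/2}),\qquad \gamma\le\min(n^{-1/2},\,n^{-\delta}\lambda/\sqrt q).
$$

*(i) Under (R1) and (R2), if $p=o(n^{2k-1}\lambda^{2k})$, then $\mathbf P(\mathcal G_\lambda)\to1$.*

*(ii) Suppose that $\liminf p/(n^{2k-1}\lambda^{2k})>0$. To any response and relevant predictors satisfying (R1) and (R2), one can adjoin irrelevant predictors so that both conditions still hold, with other constants, and $\limsup\mathbf P(\mathcal L_\lambda)<1$.*

For comparison, let $m^*\gtrsim n^{-(1-c_2)/2}$ with $0<c_2\le1$. Lee *et al.* (2020) require $5c_1<c_2$ and $p=o(n^{(c_2-c_1)k})$. With a suitable $\lambda$, Theorem 4 allows $p=n^d$ for every

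$$
d<k\min(c_2,1-c_1)+k-1 .
$$

For $k=2$, $c_1=0.1$ and $c_2=0.6$, the exponent rises from $1$ to $2.2$. The scale $(np)^{1/(2k)}/n$ behind this rate is familiar from Nagaev-type bounds for the LASSO (Wu and Wu, 2016). Theorem 4 shows that it is the exact worst-case barrier for the global oracle property.

## 4. Examples

Both examples are linear models with columns of length $\sqrt n$. They show that two of the tuning conditions in (D5) have the right order.

### 4.1. Collinear irrelevant predictors

Let $V_0,\dots,V_{n-1}$ be orthogonal vectors of length $\sqrt n$. Take $p=n-1$, $\beta^*=(1,0,\dots,0)^T$, $\gamma=0$, $X_1=V_1$, and $X_j=(1-n^{-2})^{1/2}V_0+V_j/n$ for $j\ge2$.

The sparse Riesz condition fails. However, (D2) holds because $X_1$ is orthogonal to the other columns. Here $EZ=O(n^{-1/2})$, so Theorem 2 gives $\mathbf P(\mathcal G_\lambda)\to1$ for $a=\log n$ and $\lambda=n^{-1/2}\log\log n$. This level is of smaller order than $\sqrt{\log p/n}$.

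Now take $a=2$ and $na\lambda^2=\log p$. The irrelevant scores at $\hat\beta^o$ are $O_p(n^{-1/2})$ uniformly, so $\mathbf P(\mathcal L_\lambda)\to1$. Let $N_j=V_j^T\epsilon/\sqrt n$. Adding the best multiple of $X_j-X_l$ to the fit raises $nL$ by $(N_j-N_l)^2/4$, whose maximum over $j,l\ge2$ is $(2+o_p(1))\log p$. At level $(1+\eta)\lambda$, the added penalty on the same scale is at most $(1+\eta)^2\log p$. Hence $\mathbf P(\mathcal G_{(1+\eta)\lambda})\to0$ for $\eta\le1/4$. Theorem 3 therefore needs $na\lambda^2\gtrsim\log p$.

### 4.2. Amount of shrinkage

Let $X_{\mathcal A}^TX_{\mathcal A}=nI$ and $p=q+1$. Take $X_p=\{X_{\mathcal A}\operatorname{sign}(\beta^*_{\mathcal A})/\sqrt q+V_0\}/\sqrt2$, where $V_0$ has length $\sqrt n$ and is orthogonal to $X_{\mathcal A}$. This design is well conditioned. Whenever $\hat\beta^o$ has the correct signs, its $p$th score is $\gamma\sqrt{q/2}+O_p(n^{-1/2})$. Thus $\mathbf P(\mathcal G_\lambda)\to0$ if $\sqrt q\gamma\ge2\lambda$ and $\sqrt n\lambda\to\infty$.

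## 5. Concluding remarks

We have shown that local and global optimality of the oracle LASSO have the same threshold, without a sparse Riesz condition or a constraint on the parameter space. The proofs use the canonical link. They cover the three models simulated by Lee *et al.* (2020), but not every density allowed by their abstract conditions. We do not claim that the bound on $q$ in the nonlinear models is optimal. Inferior local maximizers may still exist, so the results do not guarantee that a given algorithm finds the MCL.

## Appendix A: Regularity conditions

Write $\|\cdot\|$ for the Euclidean or operator norm. For $f\in\mathbb R^n$, let $\Psi(f)=\|f\|^2$ in the linear model and $\Psi(f)=\sum_i\min(f_i^2,1)$ otherwise. Let $h_i=x_{i\mathcal A}^T(X_{\mathcal A}^TX_{\mathcal A})^{-1}x_{i\mathcal A}$ and $h=\max_ih_i$.

**(D1)** $|b'''|\le b''$ and $1/M\le w_i\le M$. For $t\ge0$ and $\sigma=\pm1$, the probability $\mathbf P(\sigma\epsilon_i\ge t)$ is either zero or at least $M^{-(1+t^2)}$.

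**(D2)** $\|X_{\mathcal A}\|^2\le Mn$. With $\mathcal P(\Delta)=\sum_{j\in\mathcal A^c}\min(\lambda|\Delta_j|,a\lambda^2)$, every $\Delta\in\mathbb R^p$ satisfies

$$
\Psi(X\Delta)/n+\mathcal P(\Delta)\ge\min(\|\Delta_{\mathcal A}\|^2,1)/M. \tag{A.1}
$$

**(D3)** For some $1\le\nu\le M\sqrt n\lambda$, each irrelevant column is a sum $X_j=X_j'+X_j''$ with $\|X_j'\|\le\nu\sqrt n$ and $\|X_j''\|_1\le Mn\lambda$.

**(D4)** $nhq\gamma^2\le1/K$. Except in the linear model, also $hq\log^2n\le1/K$.

**(D5)** The tuning parameters satisfy

$$
K\log(np)\le na\lambda^2,\qquad Ka\lambda\le m^*,\qquad K\nu\sqrt q\,\gamma\le\lambda,\qquad K(qa\lambda^2+\gamma\|\beta^*\|_1)\le1 .
$$

For random predictors, we use the following conditions with constants $M_0\ge1$ and $0<\kappa\le1$.

**(R1)** The quantities $\max_jE|x_{1j}|^{2k}$, $\max_jE|\epsilon_1x_{1j}|^{2k}$, $\|Ex_{1\mathcal A}x_{1\mathcal A}^T\|$ and $\|\beta^*\|_\infty$ are at most $M_0$. Except in the linear model, also $E\exp\{(x_1^T\beta^*)^2/M_0\}\le2$.

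**(R2)** $\mathbf P(|x_1^T\Delta|\ge\kappa\|\Delta_{\mathcal A}\|)\ge\kappa$ for all $\Delta\in\mathbb R^p$.

**Remark 1.** Condition (D1) holds with $M=7$ in the linear model. In the logistic and Poisson models it holds with $M$ a fixed power of $m=\max_i\max(2,w_i,1/w_i)$. Indeed, a Bernoulli atom has mass at least $w_i$. The Poisson mode has mass at least $1/(7m)$ by Chebyshev's inequality. The nearest atom in $\{\sigma\epsilon_i\ge t\}$, if any, is at most $t+2$ steps from the mode, and each step loses a factor of at most $m(t+2)$.

For standardized columns and $\sqrt n\lambda\ge1$, (D3) holds with $\nu=1$ and $X_j''=0$. The term $X_j''$ allows a few very large entries.

**Remark 2.** Conditions (A.1) and (R2) ask only that the relevant coefficients be identifiable. In contrast, condition (C6) of Lee *et al.* (2020) bounds the negative Hessian below by $M_7>0$ on every coordinate subspace of dimension less than $n/2$. This is impossible in logistic regression, where $\sum_ix_{ij}^2b''(tx_{ij})\to0$ as $t\to\infty$.

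In the linear model, (C6), (D3) and (D5) imply (A.1) with a larger constant, by Maurey's sampling argument. We may assume $\mathcal P(\Delta)\le1$. Let $u$ consist of the irrelevant entries of $\Delta$ of size at most $a\lambda$. At most $n/K$ irrelevant entries are larger. Replace $u$ by the average of $\lfloor n/4\rfloor$ independent one-sparse vectors with mean $u$ and $\ell_1$-norm $\|u\|_1$. Applying (C6) and taking expectations gives $M_7\|\Delta_{\mathcal A}\|^2\le\|X\Delta\|^2/n+20M^2\mathcal P(\Delta)^2$.

## Appendix B: Proofs

We assume (D1)–(D5) through the proof of Theorem 3, and drop the subscripts of $Q$ and $J$. The letter $C$ denotes positive quantities that depend only on $(M,\eta)$ and are bounded by an absolute power of $M/\eta$. By the choice of $c_*$, a term $CK^{-1/4}$ is smaller than any of the finitely many terms $1/C$ that occur. Note that (D5) gives $n\ge K^2q$.

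Let $\Lambda_i(t)=\log Ee^{t\epsilon_i}$, $\Lambda_i^*(z)=\sup_t\{zt-\Lambda_i(t)\}$, and

$$
\ell(f)=\sum_i\{\epsilon_if_i-\Lambda_i(f_i)\},\qquad\text{so that}\qquad n\{L(\beta)-L(\beta^*)\}=\ell(X(\beta-\beta^*)).
$$

By (D1), $w_ie^{-|t|}\le\Lambda_i''(t)\le w_ie^{|t|}$. Integration gives

$$
\Lambda_i(t)\le\frac{eMt^2}2\quad(|t|\le1),\qquad \Lambda_i(t)-2\Lambda_i(t/2)\ge\frac{\min(t^2,1)}{4eM}\quad(t\in\mathbb R). \tag{B.1}
$$

Chernoff's bound on each half-line gives

$$
\mathbf P\{\Lambda_i^*(\epsilon_i)>x\}\le2e^{-x},\qquad Ee^{\theta\Lambda_i^*(\epsilon_i)}\le1+4\theta\quad(0\le\theta\le1/2). \tag{B.2}
$$

We also use the following facts without comment.

- By (A.1), $X_{\mathcal A}^TX_{\mathcal A}\succeq(n/M)I$.
- Since $W^{1/2}\Pi W^{-1/2}$ is an orthogonal projection, $\|\Pi\|\le M$.
- By (D3), $\|X_j\|\le2Mn\lambda$ and $\|\tilde X_j\|\le Cn\lambda$ for $j\in\mathcal A^c$.
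- We have $\sum_ih_i=q$, and $\|z\|_\infty\le\sqrt h\|z\|$ for $z\in\operatorname{span}(X_{\mathcal A})$.

Define $\bar\beta$, supported on $\mathcal A$, by $\bar\beta_{\mathcal A}=\beta^*_{\mathcal A}+(X_{\mathcal A}^TWX_{\mathcal A})^{-1}X_{\mathcal A}^T\epsilon$. Put $\xi=X(\bar\beta-\beta^*)$ and $\rho_i=w_i\xi_i-\Lambda_i'(\xi_i)$. Then $W\xi=\Pi^T\epsilon$. Let $\hat\epsilon_i=y_i-b'(x_i^T\hat\beta^o)$ and $S_j=X_j^T\hat\epsilon/n$.

**Lemma 1.** *On an event $\mathcal E$ of probability at least $1-4/n$, the oracle LASSO exists and is unique, and both $\bar\beta$ and $\hat\beta^o$ are within $m^*/4$ of $\beta^*$ in every coordinate. Moreover, with $r_0=K^{-1/2}+\sqrt{nq}\,\gamma$,*

$$
\|\xi\|^2\le Cq\log n,\qquad\|\rho\|\le CK^{-1/2},\qquad\|\hat\epsilon-\epsilon+W\xi\|\le Cr_0,
$$

$$
\max_{j\in\mathcal A^c}|S_j-\tilde X_j^T\epsilon/n|\le\eta\lambda/4 .
$$

*In the nonlinear models, also $\|\xi\|_\infty\le CK^{-1/2}$ on $\mathcal E$, and $E\|\Pi^T\epsilon\|_\infty\le C\sqrt{h\log n}$.*

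**Proof of Lemma 1:** Let $0\ne d\in\operatorname{span}(X_{\mathcal A})$. By (B.1) and (D4), or by normality in the linear model,

$$
E\exp\{\pm\sqrt{\log n}\,d^T\epsilon/\|d\|\}\le n^{2M}.
$$

Each $\xi_i$ has the form $d^T\epsilon$ with $\|d\|\le M\sqrt{h_i}$. Each $\bar\beta_j-\beta_j^*$ has this form with $\|d\|\le C/\sqrt n$. This gives the expectation bound. It also gives an event $\mathcal E$ of probability at least $1-2(n+q)/n^2$ on which

$$
|\xi_i|\le C\sqrt{h_i\log n}\quad(i\le n),\qquad\|\bar\beta-\beta^*\|_\infty\le C\sqrt{\log n/n}\le m^*/8 .
$$

The bounds on $\xi$ follow. In the linear model $\rho=0$. Otherwise $\|\rho\|\le C\|\xi\|_\infty\|\xi\|\le C\sqrt{hq}\log n\le CK^{-1/2}$.

The residual vector at $\bar\beta$ is $(I-\Pi^T)\epsilon+\rho$, and its first term is orthogonal to $X_{\mathcal A}$. Let $z=X_{\mathcal A}u$ satisfy $\|z\|_\infty\le1$. Moving $\bar\beta_{\mathcal A}$ by $u$ changes $n\{L(\beta)-\gamma\|\beta\|_1\}$ by at most

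$$
\|\rho\|\|z\|+n\gamma\sqrt q\|u\|-\|z\|^2/C\le Cr_0\|z\|-\|z\|^2/C .
$$

By (D4), $\sqrt h\,r_0\le2K^{-1/2}$. The change is therefore negative on a sphere $\|z\|=Cr_0$, on which $\|z\|_\infty\le1$. By strict concavity, $\hat\beta^o$ exists uniquely, and $\hat z=X(\hat\beta^o-\bar\beta)$ satisfies $\|\hat z\|\le Cr_0$ and $\|\hat z\|_\infty\le CK^{-1/2}$.

By (D3) and (D5), $\nu r_0/\sqrt n\le CK^{-1/2}\lambda$. In particular $\|\hat\beta^o-\bar\beta\|\le m^*/8$. The vector $\rho'=\hat\epsilon-(I-\Pi^T)\epsilon$ satisfies $|\rho_i'|\le|\rho_i|+C|\hat z_i|$. Hence $\|\rho'\|\le Cr_0$, and

$$
|S_j-\tilde X_j^T\epsilon/n|=|X_j^T\rho'|/n\le\nu\|\rho'\|/\sqrt n+M\lambda\|\rho'\|_\infty\le CK^{-1/2}\lambda.\qquad\square
$$

**Proof of Theorem 1:** Work on $\mathcal E$. If $Z>(1+\eta)\lambda$, then some $j\in\mathcal A^c$ has $|S_j|>\lambda$, so $\hat\beta^o$ is not a local maximizer.

Suppose that $Z\le(1-\eta)\lambda$. The set

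$$
\mathcal N=\{\beta:\ |\beta_j|\ge a\lambda\text{ for }j\in\mathcal A,\ \ |\beta_j|\le\eta a\lambda\text{ for }j\in\mathcal A^c\}
$$

is a neighborhood of $\hat\beta^o$. We have $S_j=\gamma\operatorname{sign}(\hat\beta_j^o)$ on $\mathcal A$ and $|S_j|\le(1-3\eta/4)\lambda$ on $\mathcal A^c$. Also $J(t)-\gamma t$ is constant for $t\ge a\lambda$, and $J(t)\ge(1-\eta/2)\lambda t$ for $t\le\eta a\lambda$. Concavity of $L$ gives

$$
Q(\beta)-Q(\hat\beta^o)\le-(\eta\lambda/4)\|\beta_{\mathcal A^c}\|_1,\qquad\beta\in\mathcal N,
$$

with strict inequality unless $X\beta=X\hat\beta^o$. Thus $\hat\beta^o$ is the unique maximizer of $Q$ on $\mathcal N$. $\square$

For standard Gaussian errors, the McMullen–Vitale inequality states that $\log E\exp\sup_{\mathcal F}\ell\le E\sup_{f\in\mathcal F}\epsilon^Tf$ for bounded $\mathcal F$ (McMullen, 1991; Vitale, 1996). Mourtada (2023) develops its meaning for likelihoods. The next two lemmas give a version under (D1). Its leading constant is close to one, which is what produces the factor $1+\eta$ in Theorem 3.

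**Lemma 2.** *There is $\theta=1/C$ such that, for each $i$ and every finite family of real pairs $(f_l,g_l)$,*

$$
\frac1\theta\log E\exp\Big[\theta\max_l\{\epsilon_if_l-\Lambda_i(f_l)+g_l\}\Big]\le E\max_l\{(1+\eta/8)\epsilon_if_l+g_l\}.
$$

**Proof of Lemma 2:** Drop the index $i$. Let $\alpha=\eta/(48+5\eta)$, so that $(1+\alpha)/(1-5\alpha)=1+\eta/8$. Take $\theta\le\alpha^2/(8M)$.

*Step 1.* Suppose that $F_0\le\Lambda^*$ everywhere, and that $\theta F_0\le-\alpha^2$ on one of the half-lines $(-\infty,0]$ and $[0,\infty)$. Each half-line has probability at least $1/M$ by (D1). Hence (B.2) gives

$$
Ee^{\theta F_0(\epsilon)}\le1+4\theta-(1-e^{-\alpha^2})/M\le1. \tag{B.3}
$$

*Step 2.* We claim that, whenever $\Lambda^*(z)<\infty$,

$$
\min\big[\mathbf P\{(1+\alpha)\epsilon\ge z\},\ \mathbf P\{(1+\alpha)\epsilon\le z\}\big]\ge\exp\{-C-(1-\alpha/4)\Lambda^*(z)\}. \tag{B.4}
$$

By reflection we may take $z\ge0$. The second probability is then at least $1/M$. Put $u=z/(1+\alpha)$. Since $z\le\operatorname{ess\,sup}\epsilon$, we have $\mathbf P(\epsilon\ge u)>0$. If $u\le100M/\alpha^2$, the claim follows from (D1).

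Otherwise choose $t>0$ with $\Lambda'(t)=(1+\alpha/4)u$, which is possible because this value is below $z$. The law of $\epsilon$ tilted by $e^{t\epsilon-\Lambda(t)}$ has variance $\Lambda''(t)\le\Lambda''(0)+\Lambda'(t)\le3u$. By Chebyshev's inequality, it gives mass at least $1/2$ to $[u,(1+\alpha/2)u]$. Therefore

$$
\mathbf P(\epsilon\ge u)\ge\tfrac12\exp\{-\Lambda^*((1+\alpha/2)u)\}\ge\tfrac12\exp\{-(1-\alpha/4)\Lambda^*(z)\},
$$

because $\Lambda^*$ is convex and vanishes at zero. This proves (B.4).

*Step 3.* Let $G\ge0$ be convex and put $\bar G=EG((1+\alpha)\epsilon)$. We show that, for $\theta=1/C$ small enough,

$$
E\{G(\epsilon)e^{\theta\Lambda^*(\epsilon)}\}\le(1+3\alpha)\bar G. \tag{B.5}
$$

The function $s\mapsto EG(s\epsilon)$ is convex and minimal at zero, so $EG(\epsilon)\le\bar G$. The event $\{\Lambda^*(\epsilon)\le\alpha/\theta\}$ thus contributes at most $e^\alpha\bar G\le(1+2\alpha)\bar G$.

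Next, $G\ge G(z)$ on at least one side of $z$. By (B.4), $G(z)\le\bar G\exp\{C+(1-\alpha/4)\Lambda^*(z)\}$. By (B.2), the complementary event contributes at most

$$
\bar Ge^CE\big[e^{(1-\alpha/8)\Lambda^*(\epsilon)};\ \Lambda^*(\epsilon)>\alpha/\theta\big]\le\bar G\,\frac{16}\alpha\exp\Big(C-\frac{\alpha^2}{8\theta}\Big).
$$

This is at most $\alpha\bar G$ when $1/\theta$ is a sufficiently large power of $M/\eta$.

*Step 4.* Shift the $g_l$ so that $\max_lg_l=0$. Then $F(z)=\max_l\{zf_l-\Lambda(f_l)+g_l\}\le\Lambda^*(z)$. Put $m=\min_l\{\Lambda(f_l)-5\alpha g_l\}$. For an index $0$ chosen below, define

$$
G(z)=\max_l\{z(f_l-f_0)+(1-5\alpha)(g_l-g_0)\}\ge0 .
$$

By the definition of $m$,

$$
F(z)-g_0\le G(z)+zf_0-m-5\alpha g_0 .
$$

If $\theta m\ge\alpha^2$, choose the index so that $g_0=0$, and let $F_0(z)=\min\{\Lambda^*(z),zf_0-m\}$. Then (B.3) applies. If $\theta m<\alpha^2$, choose an index attaining $m$, and let $F_0(z)=zf_0-\Lambda(f_0)$. Then $\theta|g_0|\le\alpha$, and $Ee^{\theta F_0(\epsilon)}\le1$ by Jensen's inequality. In both cases,

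$$
Ee^{\theta F_0(\epsilon)}\le1,\qquad F-g_0\le F_0+G,\qquad\theta(F-g_0)\le\theta\Lambda^*+\alpha .
$$

Using $e^s\le e^t+(s-t)_+e^s$ and (B.5), we obtain

$$
Ee^{\theta\{F(\epsilon)-g_0\}}\le1+\theta e^\alpha(1+3\alpha)\bar G\le\exp\{\theta\bar G/(1-5\alpha)\}.
$$

Since $E\epsilon=0$, the number $g_0+\bar G/(1-5\alpha)$ equals the right side of the lemma. $\square$

**Lemma 3.** *Let $\mathcal F\subset\mathbb R^n$ be non-random and non-empty, and let $\mathcal I$ be a set of rows. For each $i\in\mathcal I$, suppose that $f_i\ge n$ throughout $\mathcal F$ or $f_i\le-n$ throughout $\mathcal F$. Suppose that the other coordinates are bounded on $\mathcal F$. Then, for $x>0$, with probability at least $1-e^{-x}$,*

$$
\sup_{f\in\mathcal F}\ell(f)\le(1+\eta/8)\,E\sup_{f\in\mathcal F}\sum_{i\notin\mathcal I}\epsilon_if_i+Cx .
$$

**Proof of Lemma 3:** We tensorize, in the manner of Maurey (1991). First let $\mathcal I$ be empty and $\mathcal F$ finite. Define

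$$
H_l=\max_{f\in\mathcal F}\Big[\sum_{i\le l}\{\epsilon_if_i-\Lambda_i(f_i)\}+(1+\eta/8)\sum_{i>l}\epsilon_if_i\Big].
$$

Let subscripts on $E$ indicate which errors are integrated. Lemma 2 and convexity of $Y\mapsto\log Ee^Y$ give

$$
\log E_{\le l}e^{\theta H_l}\le\log E_{<l}e^{\theta E_lH_{l-1}}\le E_l\log E_{<l}e^{\theta H_{l-1}} .
$$

Taking $E_{>l}$ and iterating gives $\log Ee^{\theta H_n}\le\theta EH_0$. Monotone convergence along a countable dense subset extends this to bounded $\mathcal F$.

For $i\in\mathcal I$ with sign $\sigma$, the $i$th term of $\ell$ is at most $F_0(\epsilon_i)$, where $F_0(z)=\sup_{\sigma t\ge n}\{zt-\Lambda_i(t)\}$. We have $F_0\le\Lambda_i^*$, and $F_0(z)\le-n/(2eM)$ when $\sigma z\le0$. So (B.3) applies. By independence, these rows multiply the exponential moment by at most one. Markov's inequality completes the proof. $\square$

We handle unbounded coefficients by dividing a subspace $\mathcal V\subset\mathbb R^n$ of dimension at most $d$ into *cells*. Two vectors lie in the same cell if they give the same values of $\operatorname{sign}(v_i-l/n)$ for all $i\le n$ and all integers $|l|\le n^5$. Since $N$ hyperplanes cut $\mathbb R^d$ into at most $(2N+1)^d$ faces, there are at most $n^{7d}$ cells. Each cell has a set $\mathcal I$ of rows on which $v_i>n^4$ throughout or $v_i<-n^4$ throughout. Every other coordinate varies by at most $1/n$ in the cell.

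Let $\mathcal B_R=\{\tilde Xu:u_{\mathcal A}=0,\ n\lambda\|u\|_1\le R\}$. Its elements have norm at most $CR$. If $EZ\le(1-\eta)\lambda$, then Jensen's inequality gives, for every $\mathcal I$,

$$
E\sup_{z\in\mathcal B_R}\sum_{i\notin\mathcal I}\epsilon_iz_i\le E\sup_{z\in\mathcal B_R}\epsilon^Tz\le(1-\eta)R. \tag{B.6}
$$

For $\beta\in\mathbb R^p$, let $\mathcal S=\{j\in\mathcal A^c:|\beta_j|>\eta a\lambda\}$ and $s=|\mathcal S|$. Let $u$ be the part of $\beta$ on $\mathcal A^c\setminus\mathcal S$. Put

$$
\Delta=\beta-\bar\beta,\quad f=X\Delta,\quad R=n\lambda\|u\|_1,\quad D=na\lambda^2,\quad T=\Psi(f)+R+sD .
$$

By (A.1),

$$
n\min(\|\Delta_{\mathcal A}\|^2,1)\le MT. \tag{B.7}
$$

The next bound has no additive term in $q$. This is what permits signals of order $\sqrt{\log p/n}$.

**Lemma 4.** *Suppose that $EZ\le(1-\eta)\lambda$. On a subset of $\mathcal E$ of probability at least $1-7/n$, every $\beta\in\mathbb R^p$ satisfies*

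$$
n\{L(\beta)-L(\bar\beta)\}\le(1-7\eta/8)R-\Psi(f)/C+C(s+1)\log(np)+CK^{-1/4}T. \tag{B.8}
$$

**Proof of Lemma 4:** *Step 1: a fixed subspace.* Let $\dim\mathcal V\le d$, and let $R\le n^2$ be a nonnegative integer. Apply Lemma 3 to the sum of a cell of $\mathcal V$ and $\mathcal B_R$. By (B.6), the expectation in that lemma is at most $\sqrt M+(1-\eta)R$. A union bound over the cells and the integers shows that, with probability at least $1-e^{-x}$,

$$
\sup_{\mathcal V+\mathcal B_R}\ell\le(1-7\eta/8)R+C\{(d+1)\log n+x\} \tag{B.9}
$$

for all real $R\in[0,n^2]$. By (B.2), $\sup_{\mathbb R^n}\ell=\sum_i\Lambda_i^*(\epsilon_i)\le5n$ with probability at least $1-1/n$. On this event, (B.9) also holds for $R>n^2$.

We use (B.9) for one subspace per set $\mathcal S$, with $x=(s+1)\log(2np)$. These failure probabilities sum to at most $1/n$.

*Step 2: the linear model.* Let $g=(I-\Pi)f\in\operatorname{span}(\tilde X_{\mathcal S})+\mathcal B_R$. Since $\|g\|\le\|f\|$,

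$$
n\{L(\beta)-L(\bar\beta)\}=\epsilon^Tg-\|f\|^2/2\le2\ell(g/2)-\Psi(f)/4 .
$$

Now (B.9) gives (B.8). From here on, the model is nonlinear.

*Step 3: large $T$.* The left side of (B.8) is $\ell(\xi+f)-\ell(\xi)$. By (B.1),

$$
\ell(\xi+f)\le2\ell((\xi+f)/2)-\Psi(\xi+f)/C .
$$

We have $\xi+f\in\operatorname{span}(X_{\mathcal A\cup\mathcal S})+\mathcal B_R$ and $\Psi(f)\le2\Psi(\xi+f)+2\|\xi\|^2$. Also $\ell(\xi)\ge-C\|\xi\|^2$, since $\epsilon^T\xi\ge0$. By (B.9) and Lemma 1, (B.8) holds with $Cq\log n$ in place of its last term. This proves (B.8) when $T>T_0:=K^{1/4}q\log n$.

*Step 4: removing the relevant directions.* Let $T\le T_0$. Condition (D4) and $h\ge q/n$ give

$$
hT_0\log n\le K^{-3/4},\qquad T_0\le K^{-1/4}\sqrt n. \tag{B.10}
$$

Let $\phi$ clip each coordinate to $[-1,1]$, and put $\zeta=\Pi\phi(f)$ and $g=f-\zeta$. Then $\|\zeta\|^2\le M^2\Psi(f)$, and $\omega:=\max(\|\xi\|_\infty,\|\zeta\|_\infty)\le CK^{-1/4}$. Since $\epsilon^T\zeta=\xi^TW\phi(f)$,

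$$
\ell(\xi+f)-\ell(\xi)=\epsilon^Tg-\sum_iA_i+\rho^T\phi(f),
$$

where $A_i=\Lambda_i(\xi_i+f_i)-\Lambda_i(\xi_i)-\Lambda_i'(\xi_i)\phi(f_i)$.

Put $t=1/(600M^4)$. If $|f_i|\le1$, then

$$
A_i\ge f_i^2/(50M),\qquad\Lambda_i(tg_i)/t\le eMt(f_i^2+\zeta_i^2).
$$

If $|f_i|>1$, then $A_i\ge\Lambda_i(\xi_i+f_i)-C\omega$. Convexity and (B.1) give

$$
\begin{aligned}
\frac{\Lambda_i(tg_i)}t\le4\Lambda_i\Big(\frac{g_i}4\Big)&\le2\Lambda_i\Big(\frac{\xi_i+f_i}2\Big)+2\Lambda_i\Big(-\frac{\xi_i+\zeta_i}2\Big)\\
&\le\Lambda_i(\xi_i+f_i)-\frac1{16eM}+C\omega .
\end{aligned}
$$

So $A_i-\Lambda_i(tg_i)/t\ge1/(50M)$ in this case. Summing over $i$ and using the bound on $\|\rho\|$, we obtain

$$
n\{L(\beta)-L(\bar\beta)\}\le\frac{\ell(tg)}t-\frac{\Psi(f)}{100M}+CK^{-1/2}(1+T). \tag{B.11}
$$

*Step 5: bounding $\ell(tg)$.* Let $\bar R=\lceil R\rceil$ and $\bar T=\lfloor T\rfloor+1$, so that $\bar R\le\bar T\le2T_0\le n$. Write $f=v+z$, where $v=X_{\mathcal S}\beta_{\mathcal S}$ and $z=X_{\mathcal A}\Delta_{\mathcal A}+Xu$. By (B.10), $MT<n$. Hence (B.7) and (D2) give $\|X_{\mathcal A}\Delta_{\mathcal A}\|\le M\sqrt T$, and so

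$$
\|z\|\le3M\bar T,\qquad(I-\Pi)z\in\mathcal B_{\bar R},\qquad\Psi(v+z)\le\bar T. \tag{B.12}
$$

Fix $\mathcal S$, $\bar R$, $\bar T$ and a cell of $\operatorname{span}(X_{\mathcal S})$ with row set $\mathcal I$. Consider the non-random set of all $g=f-\Pi\phi(f)$, where $f=v+z$, $v$ is in the cell, and (B.12) holds. If it is non-empty, its multiple by $t$ satisfies the assumptions of Lemma 3. Fix one element $g'$, with corresponding $f'=v'+z'$. Then

$$
g-g'=(v-v')+(I-\Pi)(z-z')+\Pi r,\qquad r=z-z'-\phi(f)+\phi(f').
$$

If $|f_i|\le1$ and $|f_i'|\le1$, then $i\notin\mathcal I$ and $|r_i|=|v_i-v_i'|\le1/n$. There are at most $2\bar T$ other rows, and on them $|r_i|\le|z_i-z_i'|+2$. By the Cauchy–Schwarz inequality, $\|r\|_1\le C\bar T^{3/2}$.

Setting the errors in $\mathcal I$ to zero does not increase $E\|\Pi^T\epsilon\|_\infty$, by Jensen's inequality. Therefore (B.6), Lemma 1 and (B.10) give

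$$
\begin{aligned}
E\sup_g\sum_{i\notin\mathcal I}\epsilon_ig_i&\le\sqrt M+(1-\eta)\bar R+C\sqrt{h\log n}\,\bar T^{3/2}\\
&\le\sqrt M+(1-\eta)\bar R+CK^{-1/4}\bar T .
\end{aligned}
$$

For each $s$, there are at most $p^sn^{7s}(n+1)^2$ such sets. Apply Lemma 3 to each with $x=C(s+1)\log(np)$. With probability at least $1-1/n$, simultaneously for all of them,

$$
\ell(tg)/t\le(1-7\eta/8)\bar R+CK^{-1/4}\bar T+C(s+1)\log(np).
$$

Together with (B.11), this proves (B.8). The failure probabilities, including that of $\mathcal E$, sum to at most $7/n$. $\square$

**Proof of Theorem 2:** Work on the event of Lemma 4, and suppose that $Z\le(1-\eta)\lambda$. The relevant entries of $\hat\beta^o$ and $\bar\beta$ exceed $a\lambda$ in size, so $Q(\hat\beta^o)\ge Q(\bar\beta)$. By the proof of Theorem 1, it suffices to show that $Q(\beta)\ge Q(\bar\beta)$ implies $\beta\in\mathcal N$.

The penalty on the irrelevant entries satisfies

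$$
n\sum_{j\in\mathcal A^c}J(|\beta_j|)\ge(1-\eta/2)R+\eta sD/2. \tag{B.13}
$$

Let $N$ be the number of $j\in\mathcal A$ with $|\beta_j|<a\lambda$. Each such $j$ has $|\Delta_j|\ge m^*/2$. The penalty saved on the relevant entries is

$$
H:=n\sum_{j\in\mathcal A}\{J(|\bar\beta_j|)-J(|\beta_j|)\}\le n\gamma(\|\bar\beta\|_1-\|\beta_{\mathcal A}\|_1)+ND/2 .
$$

If $\|\Delta_{\mathcal A}\|>1$, then (D5) and (B.7) give $H\le2n\gamma\|\beta^*\|_1+qD/2\le2n/K\le2MT/K$. Otherwise $n\|\Delta_{\mathcal A}\|^2\le MT$, and

$$
H\le n\gamma\sqrt q\|\Delta_{\mathcal A}\|+\frac{2D\|\Delta_{\mathcal A}\|^2}{(m^*)^2}\le\frac{\sqrt{MDT}}K+\frac{2MT}{K^2}.
$$

In both cases $H\le C(T+D)/K$. Combining this with (B.8), (B.13) and $\log(np)\le D/K$, we find

$$
0\le n\{Q(\beta)-Q(\bar\beta)\}\le-T/C+CK^{-1/4}T+CD/K .
$$

Hence $T\le CD/K<D$, and so $s=0$. Since $D\le n/K$, (B.7) gives $\|\Delta_{\mathcal A}\|^2\le Ca\lambda^2/K<(m^*/2)^2$, and so $N=0$. Thus $\beta\in\mathcal N$. $\square$

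**Proof of Theorem 3:** After enlarging $c_*$, we may use Theorems 1 and 2 with $\eta/8$ or $\eta/4$ in place of $\eta$, and with $K/4$ in place of $K$. Theorem 1 gives

$$
\mathbf P\{Z>(1+\eta/8)\lambda\}\le1-\mathbf P(\mathcal L_\lambda)+4/n\le5/K. \tag{B.14}
$$

Let $\bar\lambda=\max(\lambda,EZ)$. Apply Lemma 3 to the vectors $f=\pm\tilde X_j/(Cn\bar\lambda)$, with $C$ chosen so that their norms are at most one. For these vectors, $\ell(f)\ge\epsilon^Tf-2M$ by (B.1). We obtain $\mathbf P\{Z>C\bar\lambda(1+x)\}\le e^{-x}$, and hence $EZ^2\le C\bar\lambda^2$. By (B.14) and the Cauchy–Schwarz inequality,

$$
EZ\le(1+\eta/8)\lambda+CK^{-1/2}\bar\lambda .
$$

Therefore $EZ\le(1+\eta/4)\lambda\le(1-\eta/4)\lambda'$, where $\lambda'=(1+\eta)\lambda$. Conditions (D1)–(D5) hold at $\lambda'$ with $K/4$. Theorem 2 at $\lambda'$ and the first inequality in (B.14) finish the proof. $\square$

**Proof of Corollary 1:** Take $\eta=1/2$, $\nu=M$ and $K=(2M)^{c_*}$. Since $h\le M^3q/n$, conditions (D3)–(D5) hold for large $C_0$ and $n$. Also $\|\tilde X_j\|\le C\sqrt n$ and $\|\tilde X_j\|_\infty\le C\sqrt q$. Put $t=\sqrt{\log(np)/n}$, so that $t\sqrt q\to0$. By (B.1), $Ee^{ntZ}\le2p(np)^C$. Hence $EZ\le Ct$ and $\mathbf P(Z>Ct)\to0$, and Theorem 2 applies. $\square$

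To verify (A.1) for random predictors, we use the small-ball method of Mendelson (2015). The standard symmetrization, contraction, Bernstein and bounded differences inequalities can be found in Boucheron *et al.* (2013).

**Lemma 5.** *Let the rows be i.i.d., with $Ex_{1j}^2\le M_0$ and (R2). There is $K_0=K_0(M_0,\kappa)$ with the following property. Put $\tau=n\lambda/\{K_0\log(np)\}$. If*

$$
K_0\log(np)\le\min(n\lambda^2,n/q)\qquad\text{and}\qquad\mathbf P(\|x_1\|_\infty>\tau)\le\kappa/4,
$$

*then (A.1) holds with $M=16/\kappa^3$, with probability at least $1-e^{-n\kappa^2/8}$.*

**Proof of Lemma 5:** Let $\check x_i=x_i1\{\|x_i\|_\infty\le\tau\}$ and $\varphi(t)=\min\{1,(2|t|/\kappa-1)_+\}$. Let $\mathcal D$ consist of the vectors $\Delta=v+u$ such that $\|\Delta_{\mathcal A}\|=1$, $\|u\|_1\le1/\lambda$, and $v$ has at most $d=\min(p,q+\lfloor\lambda^{-2}\rfloor)$ nonzero entries. On $\mathcal D$ we have $E\varphi(\check x_1^T\Delta)\ge3\kappa/4$. Define

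$$
Y=\sup_{\Delta\in\mathcal D}\Big\{E\varphi(\check x_1^T\Delta)-\frac1n\sum_i\varphi(\check x_i^T\Delta)\Big\}.
$$

Symmetrize with independent signs $\sigma_i$, and condition on the rows. The vectors $(\check x_i^Tv)_{i\le n}$ fall into at most $(pn^7)^d$ cells. Since $|\check x_i^Tu|\le\tau/\lambda\le n$, we have $\varphi(\check x_i^T\Delta)=1$ on the rows $\mathcal I$ of a cell. By contraction, the Rademacher average over one cell is at most

$$
\frac2{\kappa n}\Big(1+\frac1\lambda E_\sigma\Big\|\sum_i\sigma_i\check x_i\Big\|_\infty\Big).
$$

By bounded differences, taking the maximum over the cells adds at most $\sqrt{2d\log(pn^7)/n}$. By Bernstein's inequality, $E\|\sum_i\sigma_i\check x_i\|_\infty$ is at most an absolute multiple of $\sqrt{M_0n\log(2p)}+\tau\log(2p)$. Thus $EY\le\kappa/4$ for large $K_0$.

Bounded differences now gives $Y\le\kappa/2$ with the stated probability. On this event, every $\Delta\in\mathcal D$ has $|x_i^T\Delta|\ge\kappa/2$ for at least $\kappa n/4$ rows.

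Take any $\Delta$ with $r=\|\Delta_{\mathcal A}\|>0$. If $\mathcal P(\Delta)\ge\min(r^2,1)$, then (A.1) holds. Otherwise, splitting the irrelevant entries at size $a\lambda$ shows that $\Delta/r\in\mathcal D$. Then $\Psi(X\Delta)/n\ge(\kappa/4)\min(\kappa^2r^2/4,1)$, which gives (A.1). $\square$

**Proof of Theorem 4:** (i) We verify that (D1)–(D5) hold with probability tending to one, for $\eta=1/2$, $M=n^{o(1)}$ and $K$ a small positive power of $n$. Note that $p\le n^{2k}$ for large $n$.

In the nonlinear models, (R1) gives $\max_i|x_i^T\beta^*|=O_p(\sqrt{\log n})$. So (D1) follows from Remark 1.

In Lemma 5, $\mathbf P(\|x_1\|_\infty>\tau)\le M_0p\tau^{-2k}\to0$, and so (A.1) holds. Since $E\|x_{1\mathcal A}\|^{2k}\le M_0q^k$, we have $\max_i\|x_{i\mathcal A}\|^2\le B:=qn^{1/k}\log n$ with probability tending to one. We use the matrix Chernoff bound (Tropp, 2012): if independent positive semidefinite $q\times q$ matrices have norms at most $B$, and the mean of their sum has norm at most $\mu$, then the sum has norm above $e^2\mu$ with probability at most $qe^{-\mu/B}$. Applied to the truncated rows with $\mu=M_0n$, it completes (D2).

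We now have $h\le MB/n$. Since $2c_1<1-1/k$ and $n\gamma^2\le1$, (D4) follows.

Let $X_j''$ contain the entries of $X_j$ of size above $\sqrt n$, and let $X_j'=X_j-X_j''$. The probability that some $X_j''$ has at least $N_0$ nonzero entries is at most $p(M_0n^{1-k})^{N_0}$. This tends to zero for a large constant $N_0$. Also

$$
\mathbf P(\max_{i,j}|x_{ij}|>n\lambda)\le M_0np(n\lambda)^{-2k}\to0 .
$$

Next, $\|X_j'\|^2/n$ is a sum of independent $[0,1]$-valued variables with total mean at most $M_0$. Hence $E\exp(\|X_j'\|^2/n)\le e^{2M_0}$. A union bound gives (D3) with $\nu=O(\sqrt{\log n})$. Condition (D5) follows from the assumptions on $\lambda$ and $\gamma$ and from $\|\beta^*\|_1\le M_0q$.

It remains to bound $Z$. Write $\tilde X_j=X_j''+d_j$, where $d_j=(I-\Pi)X_j'-\Pi X_j''$. Every column of $\Pi$ has norm at most $M^2\sqrt h$. On the events above,

$$
\max_j\|d_j\|\le n^{o(1)}(\sqrt n+\sqrt h\,n\lambda)\le n^{1-\delta'}\lambda
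$$

for some $\delta'>0$. By (B.1),

$$
E(\max_j|d_j^T\epsilon|\mid X)\le\{2M+\log(2p)\}\max_j\|d_j\|=o(n\lambda).
$$

Finally, $|\epsilon^TX_j''|\le N_0\max_{i,l}|\epsilon_ix_{il}|$, and the last maximum has mean at most $(M_0np)^{1/(2k)}=o(n\lambda)$. Thus $E(Z\mid X)=o_p(\lambda)$. Theorem 2, applied conditionally on $X$, and Markov's inequality prove (i).

(ii) We have $q=o(n^{2k-1}\lambda^{2k})$. So the verification in (i) applies to $X_{\mathcal A}$ with one zero column added. Lemma 1 then gives $\|\hat\epsilon-\epsilon\|=o_p(\sqrt n)$. By (R1), there is a constant $N_1$ with $\mathbf P(|\epsilon_1|>2/N_1)\ge2/N_1$. Hence, with probability tending to one, at least $n/N_1$ rows have $|\hat\epsilon_i|>1/N_1$.

Let the irrelevant entries be independent of each other and of $(y,X_{\mathcal A})$. Let each equal $\pm N_1n\lambda$ with probability $(n\lambda)^{-2k}/2$ for either sign, and zero otherwise. Then (R1) holds with a larger constant, because $E|\epsilon_1|^{2k}$ is bounded. By symmetry, (R2) holds with $\kappa/2$.

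Condition on $(y,X_{\mathcal A})$. The probability that one of the rows above has a nonzero irrelevant entry is at least

$$
1-\exp\{-(n/N_1)(p-q)(n\lambda)^{-2k}\},
$$

which is bounded away from zero. Take the first such entry, say in column $j$. Reversing its sign changes $S_j$ by more than $2\lambda$. Thus $|S_j|>\lambda$ with conditional probability at least $1/2$, and in that case $\mathcal L_\lambda$ fails. $\square$

## References

Boucheron S, Lugosi G, and Massart P (2013). *Concentration Inequalities*, Oxford University Press.

Fan J and Li R (2001). Variable selection via nonconcave penalized likelihood and its oracle properties, *Journal of the American Statistical Association*, **96**, 1348–1360.

Fan J and Lv J (2011). Nonconcave penalized likelihood with NP-dimensionality, *IEEE Transactions on Information Theory*, **57**, 5467–5484.

Fan J, Xue L, and Zou H (2014). Strong oracle optimality of folded concave penalized estimation, *The Annals of Statistics*, **42**, 819–849.

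Guo Y, Zhu Z, and Fan J (2021). Best subset selection is robust against design dependence, arXiv:2007.01478.

Kim Y and Kwon S (2012). Global optimality of nonconvex penalized estimators, *Biometrika*, **99**, 315–325.

Kwon S, Lee S, and Kim Y (2015). Moderately clipped LASSO, *Computational Statistics & Data Analysis*, **92**, 53–67.

Lee S, Ku B, and Kwon S (2020). Moderately clipped LASSO for the high-dimensional generalized linear model, *Communications for Statistical Applications and Methods*, **27**, 445–458.

Loh PL and Wainwright MJ (2017). Support recovery without incoherence: a case for nonconvex regularization, *The Annals of Statistics*, **45**, 2455–2482.

Maurey B (1991). Some deviation inequalities, *Geometric and Functional Analysis*, **1**, 188–197.

McMullen P (1991). Inequalities between intrinsic volumes, *Monatshefte für Mathematik*, **111**, 47–53.

Mendelson S (2015). Learning without concentration, *Journal of the ACM*, **62**, Article 21.

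Mourtada J (2023). Universal coding, intrinsic volumes, and metric complexity, arXiv:2303.07279.

Shen X, Pan W, and Zhu Y (2012). Likelihood-based selection and sharp parameter estimation, *Journal of the American Statistical Association*, **107**, 223–232.

Tropp JA (2012). User-friendly tail bounds for sums of random matrices, *Foundations of Computational Mathematics*, **12**, 389–434.

Vitale RA (1996). The Wills functional and Gaussian processes, *The Annals of Probability*, **24**, 2172–2178.

Wu WB and Wu YN (2016). Performance bounds for parameter estimates of high-dimensional linear models with correlated errors, *Electronic Journal of Statistics*, **10**, 352–379.

Zhang CH (2010). Nearly unbiased variable selection under minimax concave penalty, *The Annals of Statistics*, **38**, 894–942.

Zhang CH and Zhang T (2012). A general theory of concave regularization for high-dimensional sparse estimation problems, *Statistical Science*, **27**, 576–593.
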